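# Wasserstein Distances of Order $p$ via Spanning Trees: Lower Bounds and Sharp Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a weighted connected graph, the Kantorovich distance between two probability measures is the minimum of their Kantorovich distances along spanning trees. We determine how much this formula loses for the Wasserstein distance of order $p>1$, when the tree may depend on both measures. We construct a planar graph with $N$ vertices and two measures for which every tree loses a factor of order $N^{(1-1/p)/2}$. This is optimal up to an absolute constant for complete graphs with metric weights. For fixed finite $p$, it is optimal up to a logarithmic factor among all weighted graphs. On the square grid with $N$ vertices and unit weights, we find the exact order of the worst loss for every fixed $1<p<\infty$. Its exponent changes form at $p=2$, where the loss is of order $N^{1/8}$.

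## 1. Introduction

This paper concerns the range of validity of the spanning tree formulation of optimal transport. Montrucchio and Pistone [12] proved that the Kantorovich distance on a weighted graph is a minimum over spanning trees. Bigot and Fredes [5] turned this identity into a method: they search for an optimal tree, read a plan and a potential from it, and test the procedure on images. Their ground cost is the distance itself, whereas many applications use its square. We ask how far the formulation extends to higher powers of the distance.

### 1.1. Wasserstein distances on a finite metric space

Let $G=(\mathcal X,\mathcal E_G,w)$ be a connected graph with $N\ge2$ vertices, positive edge weights and shortest path distance $d_G$. For non-negative measures $\mu,\nu$ of equal mass, let $\Pi(\mu,\nu)$ be the set of their transport plans, and put

$$W_{p,G}(\mu,\nu)^p=\min_{\gamma\in\Pi(\mu,\nu)}\sum_{x,y}d_G(x,y)^p\gamma(x,y),\qquad 1\le p<\infty .$$

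For $p=\infty$, one minimizes the largest distance on the support of $\gamma$. Let $\mathrm{ST}(G)$ be the set of spanning trees of $G$. The identity underlying [5] is

$$W_{1,G}(\mu,\nu)=\min_{T\in \mathrm{ST}(G)}W_{1,T}(\mu,\nu).\tag{1.1}$$

**Definition 1.1.** The *spanning tree gap* of order $p$ is

$$\rho_p(G)=\sup_{\mu\ne\nu}\ \min_{T\in\mathrm{ST}(G)}\frac{W_{p,T}(\mu,\nu)}{W_{p,G}(\mu,\nu)},$$

where the supremum is over probability measures on $\mathcal X$.

Throughout the paper, $\theta=1-1/p$. Applying (1.1) to the weights $w^p$ and using Hölder's inequality along paths gives

$$\rho_p(G)\le (N-1)^{\theta},\qquad 1\le p<\infty.\tag{1.2}$$

The identity (1.1) has also been studied by Skandalis and Valette [14] and by Chung and Robertson [7], in both cases for $p=1$. A different line of work approximates transport using random trees that do not depend on the measures [6, 10]. Bounding the moments of the stretch of such trees cannot improve the order of (1.2). Indeed, for any random spanning tree of the $N$-cycle, some edge has $p$-th moment of stretch at least $(N-1)^p/N$. We know of no earlier lower bound on $\rho_p$, and of no improvement of the exponent in (1.2).

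### 1.2. Main contributions

#### 1.2.1. A polynomial lower bound

A *dominating tree* is a weighted tree $T$ whose vertex set contains $\mathcal X$ and which satisfies $d_T\ge d_G$ on $\mathcal X$. Every spanning tree is dominating. Theorem 3.1 gives, for every $N$, a planar graph with unit weights and two measures such that

$$W_{p,T}(\mu,\nu)\ge \tfrac1{16}N^{\theta/2}\,W_{p,G}(\mu,\nu)$$

for all dominating trees $T$ and all $p\in[1,\infty]$. Hence (1.1) has no constant-factor extension to any $p>1$, even if new edges and vertices are allowed.

#### 1.2.2. The optimality of the exponent

The loss in this example is the square root of (1.2), and its exponent is the right one. If $G$ is complete and $w$ is a metric, then $\rho_p(G)\le16N^{\theta/2}$ for all $p\in[1,\infty]$ (Theorem 4.1). For arbitrary $G$ and fixed $1<p<\infty$, we obtain $\rho_p(G)=O_p(N^{\theta/2}\log N)$ (Theorem 4.2). The proofs change the transport plan as well as the metric.

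#### 1.2.3. The exact order for images

Let $G_L$ be the $L\times L$ grid with unit weights, so that $N=L^2$. Up to scaling, this is the graph used in the experiments of [5]. For fixed $1<p<\infty$, Theorems 3.2 and 5.1 give

$$\rho_p(G_L)\asymp_p\begin{cases}N^{\theta/4},&1<p\le2,\\[2pt] N^{\theta(p-1)/(3p-2)},&2\le p<\infty .\end{cases}\tag{1.3}$$

For the quadratic distance, the worst gap is therefore of order $N^{1/4}$ on finite metric spaces and of order $N^{1/8}$ on images.

### 1.3. Organization of the paper

Section 2 explains how to turn a flow on a tree into a plan with short moves. Section 3 contains the lower bounds. The upper bounds are proved in Section 4 for general graphs and in Section 5 for grids. Section 6 lists the questions left open.

We write $a\lesssim b$ when $a\le Cb$ for a constant $C$ depending only on $p$. The ratio in Definition 1.1 is homogeneous, so we do not always normalize measures.

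## 2. A connection between flows and Wasserstein distances

### 2.1. Properties of optimal transport plans

The distance $W_p$ satisfies the triangle inequality, and $W_p(t\alpha,t\beta)=t^{1/p}W_p(\alpha,\beta)$ for $t>0$. Adding plans shows that $W_p^p$ is subadditive in the pair $(\alpha,\beta)$. It also shows that, for all $p\in[1,\infty]$,

$$W_p(\alpha+\lambda,\beta+\lambda)\le W_p(\alpha+\lambda',\beta+\lambda')\quad\text{if }0\le\lambda'\le\lambda.\tag{2.1}$$

The optimal plans for $W_{p,G}(\mu,\nu)$ form a face of $\Pi(\mu,\nu)$, including when $p=\infty$. A vertex of $\Pi(\mu,\nu)$ has at most $2N-1$ positive entries [11]. Take an optimal vertex $\gamma$. If $\gamma(x,y)$ and $\gamma(y,x)$ are both positive, move their minimum from each of these entries to the diagonal. This preserves optimality.

We call the remaining off-diagonal pairs $h=(x_h,y_h)$ in the support the *hops*. There are $k<2N$ of them. A hop has mass $m_h=\gamma(x_h,y_h)$ and length $\ell_h=d_G(x_h,y_h)$. We fix a shortest path from $x_h$ to $y_h$ and call it the *route* of $h$.

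### 2.2. Flows supported on forests

A flow on a multigraph is a real function on its arbitrarily oriented edges. Its divergence is outflow minus inflow. We use (1.1) in the following known form.

**Lemma 2.1** (see [12, 14]). *Let $g$ be a flow on a finite multigraph with lengths $c\ge0$. There is a flow $F$ with the same divergence, supported on a forest contained in the support of $g$, such that $\sum c|F|\le\sum c|g|$.*

*Proof.* If the support contains a cycle, add $t$ units of circulation around it. The cost is a non-negative function of $t$, and it is affine on each interval on which no edge of the cycle vanishes. It is therefore minimized at a value where some edge vanishes. Repeat. ∎

Let $T$ be a tree on $\mathcal X$, and let $T_e$ be a component of $T\setminus\{e\}$. The *flux* of $\alpha-\beta$ through $e$ is $\Xi(e)=|\alpha(T_e)-\beta(T_e)|$. It is the absolute value of the unique flow on $T$ with divergence $\alpha-\beta$. One has $W_{1,T}(\alpha,\beta)=\sum_e w(e)\Xi(e)$ [8]. Every plan carries at least $\Xi(e)$ across $e$, so a plan that is optimal for $W_{1,T}$ carries exactly $\Xi(e)$.

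### 2.3. Relays

Mass common to both measures can serve as a relay: a move from $x$ to $y$ is replaced by simultaneous moves from $x$ to $z$ and from $z$ to $y$. In the continuous setting, this effect was studied by Wolansky [15]. We need a quantitative version on trees.

**Lemma 2.2.** *Let $T$ be a weighted tree on $\mathcal X$, and let $\Xi$ be the flux of $\alpha-\beta$. Let $E_0$ be a set of edges outside which $\Xi$ vanishes. For each $e\in E_0$, choose an endpoint $x_e$ and numbers $\lambda_e>0$ and $0<\kappa_e\le1$. Put $\lambda=\sum\lambda_e\delta_{x_e}$, and assume that*

$$\sum_{e\in E_0}\kappa_e^2\,\Xi(e)/\lambda_e\le1.\tag{2.2}$$

*Then $W_{\infty,T}(\alpha+\lambda,\beta+\lambda)\le4\max_{e\in E_0} w(e)/\kappa_e$ and, for $p<\infty$,*

$$W_{p,T}(\alpha+\lambda,\beta+\lambda)^p\le4^{p-1}\sum_{e\in E_0}\Xi(e)\,w(e)^p\kappa_e^{1-p}.$$

*Proof.* Call $e\in E_0$ good if $\kappa_e\Xi(e)\le\lambda_e$, and bad otherwise. By (2.2), the bad edges have total $\kappa$-weight at most $1$.

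Let $\pi$ be optimal for $W_{1,T}(\alpha,\beta)$, and let $\pi(x,y)>0$. Follow the path from $x$ to $y$, and lay end to end half-open intervals of length $\kappa_e$, one for each good edge. Take $U$ uniform in $[0,1)$, and mark the edges whose interval meets $U+\mathbb Z$. A good edge $e$ is marked with probability $\kappa_e$.

Let $z_1,\dots,z_r$ be the points $x_e$ of the marked edges, in order, and put $z_0=x$ and $z_{r+1}=y$. Between $z_i$ and $z_{i+1}$, the unmarked good edges have $\kappa$-weight at most $1$. So do the bad edges, and there are at most two marked edges. The $\kappa$-weight of this subpath is thus at most $4$. Its length is at most $4\max w(e)/\kappa_e$, and Hölder's inequality gives

$$d_T(z_i,z_{i+1})^p\le4^{p-1}\sum_{e\in[z_i,z_{i+1}]}w(e)^p\kappa_e^{1-p}.$$

Replace each $\pi(x,y)\delta_{(x,y)}$ by $\pi(x,y)\,\mathbb E\sum_i\delta_{(z_i,z_{i+1})}$. The resulting plan has the required cost. It couples $\alpha+\lambda'$ and $\beta+\lambda'$, where $\lambda'=\sum_{e\text{ good}}\kappa_e\Xi(e)\delta_{x_e}\le\lambda$. We conclude by (2.1). ∎

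## 3. Lower bounds

### 3.1. An obstruction valid for all dominating trees

A graph can spread a flux over many paths and use the relays on all of them. A tree has only one path between two given points.

**Lemma 3.1.** *Let $a\in A\subset\mathcal X$ and $b\in B\subset\mathcal X$, with $d_G(A,B)\ge D\ge4R>0$. Let $\lambda$ give mass at most $1/2$ to every subset of $\mathcal X\setminus(A\cup B)$ of diameter at most $2R$. Put $\mu=\lambda+\delta_a$ and $\nu=\lambda+\delta_b$. Then every dominating tree satisfies*

$$W_{\infty,T}(\mu,\nu)\ge R,\qquad W_{p,T}(\mu,\nu)^p\ge \tfrac14DR^{p-1}\quad(p<\infty).$$

*Proof.* View $T$ as a union of segments. Along $[a,b]$, the 1-Lipschitz function $d_T(\cdot,A)$ goes from $0$ to at least $D$. Hence the set $Z$ of points of $[a,b]$ where it lies in $(R,D-R)$ has length at least $D/2$.

Let $z\in Z$ be interior to an edge. The closed ball of radius $R$ around $z$ misses $A\cup B$. Its trace on $\mathcal X$ has $d_G$-diameter at most $2R$, and therefore $\mu$-mass at most $1/2$. Any plan $\pi$ carries mass at least $1$ across $z$. Mass at least $1/2$ of it starts outside the ball and travels farther than $R$. This proves the first bound. The second follows from

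$$\sum_{x,y}\pi(x,y)d_T(x,y)^p=\int_T\ \sum_{(x,y):\,z\in[x,y]}\pi(x,y)d_T(x,y)^{p-1}\,dz\ge\frac D2\cdot\frac{R^{p-1}}2 .\qquad∎$$

Each example below is specified by a finite family of *chains* $a=z_0,z_1,\dots,z_r=b$. We take $\lambda$ to be the average of $\sum_{0<i<r}\delta_{z_i}$ over the family. Moving every point one step forward couples $\mu$ and $\nu$. Its cost is the average of $\sum_i d_G(z_i,z_{i+1})^p$.

### 3.2. The extremal graph

**Theorem 3.1.** *For every $N\ge2$, there are a planar graph $G$ with $N$ vertices and unit weights, and probability measures $\mu\neq\nu$, such that*

$$W_{p,T}(\mu,\nu)\ge\tfrac1{16}N^{\theta/2}\,W_{p,G}(\mu,\nu)$$

*for all $p\in[1,\infty]$ and all dominating trees $T$.*

*Proof.* The claim is trivial for $N<16$. Otherwise, let $n=\lfloor\sqrt N\rfloor\ge4$. Join $a$ to $b$ by $n$ internally disjoint paths of $n$ edges, and attach leaves to $a$ to reach $N$ vertices. Take these paths as the chains. Then $W_{p,G}^p\le n$ and $W_{\infty,G}\le1$.

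Let $A$ and $B$ be the closed balls of radius $n/4$ around $a$ and $b$. Put $D=n/2$ and $R=n/8$. A subset of $\mathcal X\setminus(A\cup B)$ of diameter at most $n/4$ lies on one path, so its mass is at most $(n/4+1)/n\le1/2$. By Lemma 3.1, the ratio is at least $n^\theta/8\ge N^{\theta/2}/16$. ∎

**Remark 3.1.** For $p<\infty$, the ratio in Definition 1.1 is continuous in the pair $\mu\neq\nu$. Weakly non-degenerate pairs, in the sense of [5], are dense. Restricting to them therefore leaves $\rho_p(G)$ unchanged.

### 3.3. Two examples on the grid

Let $G_L$ have vertex set $\mathcal X=\{0,\dots,L-1\}^2$, and set

$$\sigma=\begin{cases}L^{1/2},&1<p\le2,\\ L^{2(p-1)/(3p-2)},&2<p<\infty.\end{cases}\tag{3.1}$$

The right-hand side of (1.3) equals $\sigma^\theta$.

**Theorem 3.2.** *For fixed $1<p<\infty$ and every $L\geq2$, there are probability measures $\mu\neq\nu$ on $G_L$ such that $W_{p,T}(\mu,\nu)\gtrsim\sigma^\theta\, W_{p,G_L}(\mu,\nu)$ for all dominating trees $T$.*

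*Proof.* We may assume that $L$ is large. Put $n=L-1$, $a=(0,0)$ and $b=(n,n)$.

*Case $p\le2$.* Use $L$ chains with unit steps. The $i$-th follows the bottom row, then column $i$, then the top row. Thus $W_{p,G_L}^p\le2n$. Let $A$ and $B$ be the bottom and top rows, and put $D=n$ and $R=\sqrt L/4$. Every other vertex has mass $1/L$, and $(2R+1)^2\le L/2$. Lemma 3.1 gives $W_{p,T}^p\gtrsim n\sigma^{p-1}$.

*Case $p>2$.* Put $\ell=\lfloor L^{1/(3p-2)}\rfloor$, $q=\lfloor\sigma/2\rfloor$ and $D=q\ell$. Then

$$D=o(L),\qquad q\ell^p\asymp L,\qquad q^3\ell^2\le L^2/8.$$

We use two interlocking combs. The set $A$ consists of the bottom row and the vertices $(2iD,y)$ with $y\le n-D$. The set $B$ consists of the top row and the vertices $((2i+1)D,y)$ with $y\ge D$. Their distance is at least $D$.

Take one chain for each $i\ge0$ with $(2i+1)D\le n$ and each integer $y\in[D,n-D]$. It goes to $(2iD,y)$ by unit steps in $A$, crosses to $((2i+1)D,y)$ in $q$ steps of length $\ell$, and reaches $b$ by unit steps in $B$. There are at least $L^2/(4D)$ chains, and $W_{p,G_L}^p\le2L+q\ell^p\lesssim L$.

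A vertex outside $A\cup B$ belongs to at most one chain, and only if its abscissa is a multiple of $\ell$. A set of diameter at most $D/2$ contains at most $(D/2+1)(q/2+1)\le Dq$ such vertices. Their total mass is at most $4D^2q/L^2\le1/2$. Lemma 3.1 with $R=D/4$ gives $W_{p,T}^p\gtrsim D^p\gtrsim\sigma^{p-1}L$. ∎

## 4. Upper bounds: the optimality of the exponent

In this section, $W=W_{p,G}(\mu,\nu)>0$. To obtain (2.2), we add to the length of an edge a term inversely proportional to the mass it carries. Controlling congestion through such lengths is an idea from the work of Räcke [13] and of Andersen and Feige [3].

### 4.1. Finite metric spaces

**Theorem 4.1.** *If $G$ is complete and $w$ is a metric, then $\rho_p(G)\le16N^{\theta/2}$ for all $p\in[1,\infty]$.*

*Proof.* The hops are distinct edges of $G$, and their masses form a flow with divergence $\mu-\nu$. Give $h$ the length

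$$c_h=\frac{\ell_h^p}{W^p}+\frac1{k\,m_h},\tag{4.1}$$

omitting the first term if $p=\infty$. Then $\sum m_hc_h\le2$. Apply Lemma 2.1, and extend the resulting forest $E_0$ to a spanning tree $T$. The flux of $\mu-\nu$ vanishes outside $E_0$. It satisfies $\sum_{E_0}\Xi(h)/m_h\le4N$ and, if $p<\infty$, $\sum_{E_0}\Xi(h)\ell_h^p\le2W^p$.

Apply Lemma 2.2 with $\kappa_h=1/(2\sqrt N)$ and with $\lambda_h=m_h$ placed at $x_h$. Since $\lambda\le\mu$, inequality (2.1) gives

$$W_{p,T}(2\mu,\mu+\nu)\le2^{1/p}(8\sqrt N)^\theta\,W.$$

Placing $\lambda_h$ at $y_h$ gives the same bound for $W_{p,T}(\mu+\nu,2\nu)$. By the triangle inequality and homogeneity, $W_{p,T}(\mu,\nu)\le2(8\sqrt N)^\theta W$. ∎

Theorem 3.1 covers all dominating trees, including the spanning trees of the complete graph weighted by $d_G$. We deduce the following.

**Corollary 4.1.** *For all $N\ge2$ and $p\in[1,\infty]$, the supremum of $\rho_p$ over complete graphs on $N$ vertices with metric weights lies between $N^{\theta/2}/16$ and $16N^{\theta/2}$.*

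### 4.2. Arbitrary weighted graphs

In a general graph, routes may cross at vertices that carry no mass. We will first create relays along the routes and then remove them.

Let $S_N\ge1$ be the least constant with the following property. Every connected multigraph with at most $N$ vertices, lengths $c>0$ and demands $m\ge0$ has a spanning tree $T$ such that

$$\sum_{e=\{x,y\}}m(e)\,d_{T,c}(x,y)\le S_N\sum_em(e)c(e).\tag{4.2}$$

This is the low-stretch spanning tree problem of [2]. The construction of Abraham and Neiman [1] gives $S_N=O(\log N\log\log N)$. The recent preprint [9] improves this to $S_N=O(\log N)$.

**Theorem 4.2.** *For every weighted connected graph with $N$ vertices and every $1\le p<\infty$,*

$$\rho_p(G)\le24\,p\,S_N^{1-\theta/2}N^{\theta/2}.$$

*In particular, either bound on $S_N$ gives $\rho_p(G)=O_p(N^{\theta/2}\log N)$ for fixed $1<p<\infty$.*

*Proof.* Write $S=S_N$. Let $\mu'$ and $\nu'$ be the marginals of the off-diagonal part of $\gamma$. By (2.1), it suffices to bound $W_{p,T}(\mu',\nu')$.

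Form a multigraph $H$ by taking a separate copy of the edges of each route. For an edge $e$ in the copy of $h$, set

$$m(e)=m_h,\qquad \ell(e)=\ell_h,\qquad c(e)=c_h\frac{w(e)}{\ell_h},\qquad\lambda_e=m_h\frac{w(e)}{\ell_h},$$

with $c_h$ as in (4.1). Then $\sum m(e)c(e)=2$. Place each $\lambda_e$ at an endpoint of $e$, and let $\lambda$ be the sum of these masses. This measure spreads the mass of each hop along its route. Consequently, both $\mu'-\lambda$ and $\nu'-\lambda$ are divergences of flows on $H$ bounded in absolute value by $m$.

Apply (4.2) to each component of $H$. This gives a forest $E_0$, which we identify with a forest of $G$ and extend to a spanning tree $T$. For $e\in E_0$, let $B(e)$ be the total demand of the edges of $H$ whose endpoints are separated by $T\setminus\{e\}$. The fluxes of $\mu'-\lambda$ and $\nu'-\lambda$ are at most $B(e)$ on $E_0$, and they vanish elsewhere. By double counting, $\sum_{E_0}c(e)B(e)\le2S$. With $J=2\sqrt{SN}$, this implies

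$$\sum_{E_0}B(e)w(e)\ell(e)^{p-1}\le2SW^p,\qquad\sum_{E_0}\frac{B(e)w(e)}{\ell(e)m(e)}\le J^2 .$$

Thus (2.2) holds with $\kappa_e=w(e)/(J\ell(e))$. Lemma 2.2 and (2.1) give

$$W_{p,T}(\mu'+\lambda,2\lambda)\le(2S)^{1/p}(4J)^\theta W\le 8S^{1-\theta/2}N^{\theta/2}W=:D.$$

It remains to remove the relays. Put $\omega=W_{p,T}(\mu',\lambda)$. Then

$$2^{1/p}\omega=W_{p,T}(2\mu',2\lambda)\le W_{p,T}(2\mu',\mu'+\lambda)+D\le\omega+D,$$

so $\omega\le pD/\ln2$. The same bound holds for $W_{p,T}(\nu',\lambda)$. The triangle inequality and $16/\ln 2<24$ finish the proof. ∎

## 5. The upper bound on the grid

**Theorem 5.1.** *For fixed $1<p<\infty$ and every $L\ge2$, one has $\rho_p(G_L)\lesssim\sigma^\theta$, with $\sigma$ as in (3.1).*

We divide the grid into cells, each containing enough mass to relay the flux that will pass through it. The cells come from a random recursive dissection, a classical device in geometric approximation [4, 10].

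Any spanning tree satisfies $d_T\le Nd_{G_L}$, so we may assume that $L$ is large in terms of $p$. Scale the measures so that $\sum_h m_h\ell_h^p=1$. We must then find a spanning tree with $W_{p,T}(\mu,\nu)^p\lesssim\sigma^{p-1}$.

Put $\zeta=\mu+\nu$. Let $f(e)$ be the total mass of the hops whose route uses $e$. Since $\ell_h\ge1$, we have $\sum_ef(e)\le1$.

### 5.1. A random dissection

A *rectangle* is a product of two integer intervals in $\mathbb Z^2$. Its size $s(Q)$ is the number of points on a longer side. Let $f(Q)$ be the sum of $f$ over the edges of $G_L$ inside $Q$.

Start from the rectangle $Q_0$ obtained by moving the four sides of $\mathcal X$ outwards by independent uniform elements of $\{0,\dots,L-1\}$. A rectangle $Q$ of size $s\ge2$ is cut into two children by dividing a longer side into parts of between $s/3$ and $2s/3$ points. Let $E_Q$ be the set of edges of $G_L$ joining the two children. Choose the cut uniformly in the half (rounded up) of the allowed cuts with the smallest values of $f(E_Q)$. There are $\gtrsim s$ choices, and each satisfies

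$$f(E_Q)\lesssim f(Q)/s(Q).\tag{5.1}$$

The rectangles produced in this way are called *boxes*. Their aspect ratios are at most $3$. A child has at least one third of the size of its parent. A grandchild has at most two thirds of the size of its grandparent.

**Lemma 5.1.** *A given rectangle $Q$ is a box with probability $\lesssim s(Q)^{-4}$.*

*Proof.* We may assume $s(Q)\le3L$. Reveal one at a time the four sides of $Q_0$, and then the cuts of the boxes strictly containing $Q$. Call a choice a hit if the line it creates supports a side of $Q$. Given the past, a side of $Q_0$ is a hit with probability $\lesssim1/L$, and the cut of a box $Q'$ is a hit with probability $\lesssim1/s(Q')$. Sizes decrease geometrically, so at any time the conditional probability of a further hit is $\lesssim1/s(Q)$. Four hits are necessary. ∎

For each box $Q$ meeting $\mathcal X$, define a spanning tree $T_Q$ of $Q\cap\mathcal X$ recursively. Take the trees of the children. If there are two, join the upper right vertex of the left one to its right neighbour, or that of the lower one to its upper neighbour. By induction, every vertex reaches the upper right corner of $Q\cap\mathcal X$ by steps going up or right. Hence $T_Q$ has diameter at most $4s(Q)$.

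For a rectangle $Q$, let $\Delta(e,Q)$ be the largest $\ell_1$-distance from the midpoint of $e$ to a point of $Q$. Set

$$\tau(Q)=\sqrt L\,\sum_ef(e)\,\Delta(e,Q)^{-3/2}.$$

This quantity decreases when $Q$ grows. Given positive parameters $C_0$ and $\Lambda$, call $Q$ *heavy* if

$$\zeta(Q)\ge\min\{C_0\tau(Q),\ \Lambda s(Q)^{-p}\},\tag{5.2}$$

and *light* otherwise. This property does not depend on the dissection. A subrectangle of a light rectangle is light.

Finally, let $b(Q)$ be the total mass of the hops whose route has vertices both inside and outside $Q$. Put

$$\Gamma=1+\sum_{Q\text{ light box}}b(Q)\,s(Q)^p .$$

### 5.2. From a dissection to a spanning tree

**Proposition 5.1.** *There are constants $C_0,C_1$, depending only on $p$, with the following property. For any $\Lambda$ and any outcome of the dissection with $C_1\Gamma\le\Lambda$, some spanning tree satisfies $W_{p,T}(\mu,\nu)^p\lesssim\Gamma$.*

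*Proof.* The implicit constants below do not depend on $C_0$, $C_1$ or $\Lambda$.

*Step 1: pieces.* Call a box *split* if it has a heavy child. The maximal non-split boxes meeting $\mathcal X$ are the *pieces*, and they partition $\mathcal X$. Every box strictly inside a piece is light.

Call a hop *inner* if its endpoints lie in the same piece $P$, and *outer* otherwise. For an inner hop, let $Q$ be the smallest box containing both endpoints. The hop is counted in $b(Q')$ for a light child $Q'$ of $Q$, and its length in $T_P$ is at most $4s(Q)\le12s(Q')$. The inner hops therefore have total cost $\lesssim\Gamma$ in any tree containing all the $T_P$. If $Q_0$ is not split, the proof is complete. Assume from now on that it is split.

If a piece $P$ has children, then $b(P)$ is at most the sum of their values of $b$. The sum of $b$ over all single vertices is at most $\sum m_h(\ell_h+1)\le2$. Hence

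$$\sum_{P\text{ piece}}b(P)s(P)^p\lesssim\Gamma.\tag{5.3}$$

*Step 2: cells.* Call a heavy piece a *core*. Every heavy box is either split or a core. Let $\mathcal F$ consist of the trees $T_P$ of the pieces, together with one edge of $E_Q$ for each split box $Q$ that has a light child meeting $\mathcal X$.

For every heavy box $Q$, the restriction of $\mathcal F$ to $Q$ is a forest in which each component contains exactly one core and has diameter $\lesssim s(Q)$. This follows by induction. If both children are heavy, no edge is added. If one child is light, its tree is attached to one component, whose diameter grows by at most $4s(Q)+1$. These increments form a geometric sum.

The components of $\mathcal F$ are the *cells*. A cell meets a heavy box exactly when its core lies in that box. Choose a root in each core. Let $s_x$ be the size of the piece containing a vertex $x$. Applying the diameter bound to this piece or to its parent gives

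$$d_{\mathcal F}(x,\mathrm{root}(x))\lesssim s_x,\qquad s(\mathrm{core}(x))\lesssim s_x.\tag{5.4}$$

Let $\mu_1,\nu_1$ be the marginals of the outer hops. Let $\mu_2,\nu_2$ be their images under $x\mapsto\mathrm{root}(x)$. By (5.3) and (5.4), moving $\mu_1$ to $\mu_2$, or $\nu_1$ to $\nu_2$, costs $\lesssim\Gamma$ in $\mathcal F$.

Let $H$ be the multigraph whose vertices are the cells and whose edges are the grid edges between different cells. The outer routes define a flow $g$ on $H$ with $|g|\le f$ and divergence $\mu_2-\nu_2$. Give $e=\{x,y\}$ the length $c(e)=s_x^p+s_y^p$. A route crosses the boundary of a rectangle at most twice, so (5.3) gives $\sum c|g|\lesssim\Gamma$.

*Step 3: removing cycles.* We proceed upwards through the heavy boxes. For each of them we build a flow $F_Q$ on the edges of $H$ inside $Q$. It is supported on a forest and has the same divergence as the restriction of $g$ to these edges. For a core, $F_Q=0$.

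Let $Q$ be split. The flows of its heavy children involve disjoint sets of cells, so their supports together form a forest. Let $g_Q$ be the sum of these flows and of the restriction of $g$ to $E_Q$. If this restriction vanishes, put $F_Q=g_Q$. Otherwise, put

$$V=\sum c|g_Q|,\qquad\varepsilon_Q=\sqrt{s(Q)/L}\le\sqrt3 .$$

Increase the lengths on $E_Q$ by $\varepsilon_QV/f(E_Q)$, and apply Lemma 2.1 to $g_Q$. The resulting flow $F_Q$ satisfies

$$\sum c|F_Q|\le(1+\varepsilon_Q)V,\qquad\sum_{e\in E_Q}|F_Q(e)|\lesssim f(E_Q)/\varepsilon_Q.\tag{5.5}$$

Let $F=F_{Q_0}$. The sum of the $\varepsilon_Q$ along any branch of the dissection is bounded, so $\sum c|F|\lesssim\Gamma$.

The *traffic* of a flow at a cell is the sum of its absolute values on the incident edges. Decompose the circulation $F_Q-g_Q$ into simple cycles following its orientation. Each cycle uses an edge of $E_Q$, so by (5.5) their total weight is $\lesssim f(E_Q)/\varepsilon_Q$. Processing $Q$, including the addition of $g$ on $E_Q$, therefore raises the traffic at any cell by $\lesssim f(E_Q)/\varepsilon_Q$. It affects only cells whose core lies in $Q$.

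By (5.1), the final traffic $t_P$ at the cell with core $P$ satisfies

$$t_P\lesssim\sqrt L\sum_{\text{boxes }Q\supset P}f(Q)s(Q)^{-3/2}\lesssim\tau(P).$$

The last step is a geometric sum for each edge $e$, since a box containing both $P$ and $e$ has size at least $\Delta(e,P)/2$. By (5.4), we also have

$$\sum_{P\text{ core}}t_P\,s(P)^p\lesssim\sum c|F|\lesssim\Gamma.\tag{5.6}$$

Put $\eta=4^{-p}$. For $C_0$ and $C_1$ large enough, these two estimates and (5.2) give $t_P\le\eta\,\zeta(P)$ for every core $P$.

*Step 4: the plan.* Extend the forest $\mathcal F\cup\operatorname{supp}F$ to a spanning tree $T$, and orient $H$ so that $F\ge0$. Let $\lambda_2$ place at each root the outflow of its cell. Keep $\mu_2$ fixed, and for each edge $e$ send mass $F(e)$ between the corresponding roots. This couples $\mu_2+\lambda_2$ with $\nu_2+\lambda_2$. By (5.4), it costs $\lesssim\Gamma$.

Spread the mass of $\lambda_2$ at each root over its core, proportionally to $\zeta$. This gives a measure $\lambda\le\eta\zeta$. By (5.6), moving $\lambda$ to $\lambda_2$ costs $\lesssim\Gamma$. The triangle inequality now gives $W_{p,T}(\mu_1+\lambda,\nu_1+\lambda)^p\lesssim\Gamma$. Adding the inner hops and using (2.1), we obtain

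$$D:=W_{p,T}(\mu+\eta\zeta,\nu+\eta\zeta)\lesssim\Gamma^{1/p}.$$

Put $\omega=W_{p,T}(\mu,\nu)$. The distance from $(1+2\eta)\mu$ to $\mu+\eta\zeta$ is at most $\eta^{1/p}\omega=\omega/4$, and the same holds for $\nu$. Hence $\omega\le(1+2\eta)^{1/p}\omega\le\omega/2+D$, so $\omega\le2D$. ∎

### 5.3. The cost of the dissection

From now on, $C_0$ is fixed. For a power of two $s$, say that a rectangle has *scale* $s$ if $s\le s(Q)<2s$ and its aspect ratio is at most $3$. Let $Q^u$ be the rectangle obtained by moving all four sides of $Q$ outwards by $u\in\mathbb Z$.

Let $\mathcal D$ be the family of standard dyadic squares $D\subset\mathbb Z^2$ with $\sigma\le s(D)\le3L$ that lie within distance $4s(D)$ of $\mathcal X$. It contains $\lesssim(L/s)^2$ squares of size $s$. Let $\mathcal R(D)$ be the set of rectangles of scale $s(D)$ with lower left corner in $D$. Every box of scale at least $\sigma$ that meets $\mathcal X$ belongs to some $\mathcal R(D)$. Define

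$$\zeta_*(D)=\max\{\zeta(Q^u):\ Q\in\mathcal R(D),\ 0\le u\le s(D),\ Q^u\text{ light}\},$$

with $\max\emptyset=0$. The next lemma is a Whitney-type packing estimate.

**Lemma 5.2.** *One has $\zeta_*(D)\le\Lambda s(D)^{-p}$ and, uniformly in $\Lambda$,*

$$\sum_{D\in\mathcal D}s(D)^2\zeta_*(D)\lesssim L.$$

*Proof.* The first bound follows from (5.2). A rectangle attaining $\zeta_*(D)>0$ contains a dyadic square $I$ of size $s(D)/8$, and is contained in $\hat I:=I^{32s(I)}$. The square $I$ is light, and

$$\zeta_*(D)\le\min\{\zeta(\hat I),\,C_0\tau(I)\}.$$

Each $I$ arises from boundedly many $D$. All these squares lie in $\Omega=[-CL,CL]^2\cap\mathbb Z^2$ for an absolute constant $C$.

The maximal light dyadic squares contained in $\Omega$ are disjoint. Fix one of them, $I_0$, and consider the squares $I\subset I_0$.

Suppose first that $\hat I\subset I_0$. For each size, the squares $\hat I$ have bounded overlap. Summing over sizes gives

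$$\sum s(I)^2\zeta(\hat I)\lesssim s(I_0)^2\zeta(I_0)\lesssim s(I_0)^2\tau(I_0)\le\sum_{x\in I_0}\tau(\{x\}).$$

Suppose next that $\hat I\not\subset I_0$. At least a quarter of the points of $I$ are at distance at least $s(I)/4$ from its complement. For such a point $x$, the size $s(I)$ is comparable to the distance from $x$ to the complement of $I_0$. Each $x$ is therefore used by boundedly many $I$, and $\sum s(I)^2\tau(I)\lesssim\sum_{x\in I_0}\tau(\{x\})$.

Summing over $I_0$ bounds the total by a constant times

$$\sum_{x\in\Omega}\tau(\{x\})\lesssim\sqrt L\cdot\sqrt L\,\sum_ef(e)\le L.\qquad∎$$

**Proposition 5.2.** *Let $\Lambda=K\sigma^{p-1}$ with $K\ge1$, and let $L$ be large in terms of $p$. With positive probability,*

$$\Gamma\lesssim K^{\max\{0,\,1-2/p\}}\sigma^{p-1},$$

*where the implicit constant does not depend on $K$.*

*Proof.* Put $\sigma'=4L$ if $p\le2$, and $\sigma'=\sigma^{(p-1)/(p-2)}$ if $p>2$. A term of $\Gamma-1$ corresponds to a light box $Q$ of some scale $s$ and a hop $h$ counted in $b(Q)$. We distinguish three cases.

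*(a) Hops with $\ell_h>s/\sigma$.* A given edge crosses the boundary of $\lesssim s^3$ rectangles of scale $s$. By Lemma 5.1, the expected contribution is at most a constant times

$$\sum_hm_h\ell_h\sum_{s<\sigma\ell_h}s^{p-1}\lesssim\sigma^{p-1}.$$

*(b) Hops with $s/\sigma'<\ell_h\le s/\sigma$ and no endpoint in $Q$.* The route is monotone and shorter than the sides of $Q$. It thus enters and leaves through adjacent sides, and a corner of $Q$ lies within $O(\ell_h)$ of $x_h$. There are $\lesssim\ell_h^2s^2$ such rectangles. The expected contribution is at most a constant times

$$\sum_hm_h\ell_h^p\sum_{\sigma\ell_h\le s<\sigma'\ell_h}(s/\ell_h)^{p-2}\lesssim\sigma^{p-1}.$$

Indeed, the inner sum is $\lesssim\log L$ if $p\le2$, and $\lesssim(\sigma')^{p-2}$ if $p>2$.

*(c) The remaining hops.* Here $s\ge\sigma$. Put $\delta=\lfloor s/\sigma\rfloor$ and $\delta'=\lfloor s/\sigma'\rfloor\le\delta$. A remaining hop with an endpoint in $Q$ has that endpoint in $Q\setminus Q^{-\delta}$. Any other remaining hop has both endpoints in $Q^{\delta'}\setminus Q$. Their total mass is therefore at most

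$$\zeta(Q\setminus Q^{-\delta})+\zeta(Q^{\delta'}\setminus Q).\tag{5.7}$$

Call $Q\in\mathcal R(D)$ *critical* if $Q$ is light and $Q^{\delta'}$ is heavy. Group the rectangles into nested families $\{Q^u\}_u$. A family is determined by its centre and by the difference of the side lengths. Hence $\mathcal R(D)$ meets $\lesssim s^3$ families, and each of them contains at most $\delta'$ critical rectangles of $\mathcal R(D)$.

If $p\le2$, then $\delta'=0$ and nothing is critical. If $p>2$, Lemma 5.1 bounds the expected number of critical boxes by a constant times

$$\sum_{s\ge\sigma'}\frac{L^2}{s^2\sigma'}\lesssim\frac{L^2}{(\sigma')^3}.$$

This tends to $0$ as $L\to\infty$, because $3(p-1)^2>(3p-2)(p-2)$. So, with probability at least $3/4$, no box is critical.

Within one family, a point lies in at most $\delta$ of the sets $Q\setminus Q^{-\delta}$, and in at most $\delta$ of the sets $Q^{\delta'}\setminus Q$. The sum of (5.7) over the light non-critical members of $\mathcal R(D)$ in that family is thus at most $2\delta\zeta_*(D)$. By Lemma 5.1, the expected contribution of the non-critical boxes is at most a constant times

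$$Y=\frac1\sigma\sum_{D\in\mathcal D}s(D)^p\zeta_*(D).$$

If $p\le2$, Lemma 5.2 and $s(D)\ge\sigma$ give $Y\lesssim\sigma^{p-3}L=\sigma^{p-1}$.

If $p>2$, split the sum at $s_0=(\Lambda L)^{1/p}$. Use the second bound of Lemma 5.2 below $s_0$ and the first above it. Since $L^{2(p-1)}=\sigma^{3p-2}$,

$$Y\lesssim\frac{s_0^{p-2}L+\Lambda L^2s_0^{-2}}\sigma=\frac{2\Lambda^{1-2/p}L^{2-2/p}}\sigma=2K^{1-2/p}\sigma^{p-1}.$$

By Markov's inequality, the sum of the three contributions is at most twice its expectation with probability at least $1/2$. This event meets the event that no box is critical. ∎

*Proof of Theorem 5.1.* The exponent of $K$ in Proposition 5.2 is less than $1$. For $K$ large in terms of $p$, some dissection therefore satisfies $C_1\Gamma\le K\sigma^{p-1}=\Lambda$. Proposition 5.1 then gives a spanning tree with $W_{p,T}(\mu,\nu)^p\lesssim\sigma^{p-1}$. ∎

## 6. Conclusion and perspectives

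Among the orders $p\ge1$, the spanning tree formula used in [5] holds up to a constant factor only for $p=1$. For finite $p>1$, the worst loss has exponent $(1-1/p)/2$ on general graphs, and the smaller exponent (1.3) on square grids. The lower bounds concern the best tree, so they apply to the value $W_{p,T}$ however the tree $T$ is found.

Some cases remain open. For arbitrary graphs, a logarithmic factor separates Theorems 3.1 and 4.2. For $p=\infty$, we have proved a matching upper bound only for complete graphs with metric weights. It would also be interesting to find the analogue of (1.3) on grids of higher dimension.
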